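\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bx}{\bar{x}}
\newcommand{\by}{\bar{y}}
\newcommand{\bnu}{\bar{\nu}}
\allowdisplaybreaks

\begin{document}
\title{The Complexity of Stochastic Min-Max Optimization\\ Under a Lipschitz Hessian Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hessian-corrected momentum finds an $\eps$-stationary point of a nonconvex strongly-concave or Polyak--{\L}ojasiewicz (PL) minimax problem with $\cO(\eps^{-3})$ samples, provided that both the gradient and the Hessian of the risk are Lipschitz. In minimization, the Lipschitz gradient can be replaced by a bound at the initial point without changing the exponent. We show that this fails for minimax problems, and we determine the loss. With only a Lipschitz Hessian, every randomized algorithm needs $\Omega(\eps^{-21/4})$ stochastic gradients and Hessians, even under strong concavity. An anchored momentum method attains this bound up to one logarithm, even under the PL condition. The optimal exponent is $21/8$ with exact Hessians and $49/8$ with stochastic gradients only. In all three settings it is $7/4$ times the exponent for minimization. The lower bounds come from a risk function that is well conditioned at the initial point, but whose maximizing player drives the condition number up to order $\eps^{-3/2}$.
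\end{abstract}

\begin{IEEEkeywords}
Stochastic minimax optimization, lower bounds, Lipschitz Hessian, Hessian-vector product, Polyak--{\L}ojasiewicz condition
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{econd-order} methods for minimizing a nonconvex risk need only one global smoothness condition. If the Hessian is Lipschitz, cubic regularization finds an $\eps$-stationary point in $\cO(\eps^{-3/2})$ steps, however large the Hessian becomes \cite{nesterov}. This work examines whether the same holds for the stochastic \emph{minimax} problem
\begin{equation}
\min_{x\in\R^{M_1}}\max_{y\in\R^{M_2}} J(x,y),\qquad J(x,y)=\E_{\bxi}\,Q(x,y;\bxi),
\end{equation}
where the risk $J$ is strongly concave (SC) or PL in $y$. The goal is a point at which $P(x)=\max_yJ(x,y)$ has a small gradient.

The question arises already for simple models. Suppose that an adversary weights squared residuals $Q_i(x)$ and pays a quadratic penalty $V(y)$, with $y$ unconstrained. Then $J=\sum_iy_iQ_i(x)-V(y)$ is a cubic polynomial. Its Hessian is Lipschitz, and its gradient is not.

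\subsection{Related works}
For minimization with a Lipschitz Hessian, the optimal exponents of $1/\eps$ are known. The exponent is $3/2$ with exact Hessians \cite{nesterov,carmon}. It is $3$ with stochastic Hessians \cite{arjevani2}, a rate also attained by the second-order momentum of \cite{tran}. It is $7/2$ with stochastic gradients only \cite{cutkosky,arjevani2}. None of these exponents requires a global Lipschitz gradient (Remark~\ref{rem:min}).

Cai, Alghunaim, and Sayed \cite{cai} brought second-order momentum to minimax problems. Their methods HCMM-1 and HCMM-2 improve the $\cO(\eps^{-4})$ complexity of stochastic gradient descent-ascent \cite{lin} to $\cO(\eps^{-3})$. They replace the Lipschitz gradient of the \emph{loss} by a Lipschitz Hessian of the risk. However, they keep a global Lipschitz constant $L_f$ for the gradient of the \emph{risk}. It enters their step sizes and bounds through the condition number $\kappa=L_f/\nu$, where $\nu$ is the SC or PL constant.

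The role of $\kappa$ has been studied closely. After the lower bounds of \cite{li,zhang21}, the stochastic first-order bound was raised to $\Omega(\kappa\eps^{-4})$ \cite{zhou,zwy}. The work \cite{zwy} also proves $\Omega(\kappa^{3/2}\eps^{-3})$ under averaged smoothness, for zero-respecting methods. With exact Hessians, the high-accuracy complexity is $\widetilde\Theta(\kappa^{3/4}\eps^{-3/2})$ \cite{fullhess}; see also \cite{envelope}. Lower bounds under the PL condition appear in \cite{pan}. Closest to our construction are \cite{zwy,fullhess}, which lift a hard minimization instance $h$ to
\begin{equation}\label{eq:lift}
h(y)-\frac{\nu}{2}\|y-\gamma x\|^2,\qquad \gamma^2\asymp\kappa .
\end{equation}
Solving \eqref{eq:lift} to accuracy $\eps$ requires a stationary point of $h$ to accuracy about $\eps/\gamma$.

These results all assume a global Lipschitz gradient. Moreover, \eqref{eq:lift} has curvature $\nu\gamma^2$ at every point. A bound on the initial Hessian therefore bounds $\gamma$, and the lift then gives only the exponents of minimization. Generalized smoothness, which lets the curvature grow with the gradient norm, is studied for minimax problems in \cite{gao}. It does not cover the situation met here, where the curvature is large and the gradient is small. We are led to ask:

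\textbf{Q1:} \emph{Does the $\cO(\eps^{-3})$ complexity of \cite{cai} survive when the Lipschitz Hessian is the only global smoothness condition, so that $L_f$ bounds the Hessian at the initial point only? If not, what replaces it?}

\subsection{Contributions}
\begin{table}[t]
\centering
\caption{Dependence of the oracle complexity on $\eps$. A tilde hides logarithmic factors.}
\label{tab}
\begin{tabular}{llccc}
\toprule
Problem & Lipschitz condition & Stochastic Hessian & Stochastic gradient & Exact Hessian\\
\midrule
Minimization & Hessian & $\widetilde\Theta(\eps^{-3})$ & $\widetilde\Theta(\eps^{-7/2})$ & $\Theta(\eps^{-3/2})$\\
Nonconvex--SC & Gradient and Hessian & $\cO(\eps^{-3})$ \cite{cai} & $\Omega(\eps^{-7/2})$ \cite{arjevani2} & $\widetilde\Theta(\eps^{-3/2})$ \cite{fullhess}\\
Nonconvex--SC (\textbf{Theorem \ref{thm:lower}}) & Hessian & $\Omega(\eps^{-21/4})$ & $\Omega(\eps^{-49/8})$ & $\Omega(\eps^{-21/8})$\\
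Nonconvex--PL (\textbf{Theorem \ref{thm:upper}}) & Hessian & $\widetilde\cO(\eps^{-21/4})$ & $\widetilde\cO(\eps^{-49/8})$ & $\cO(\eps^{-21/8})$\\
\bottomrule
\end{tabular}
\end{table}
Table~\ref{tab} compares our results with earlier ones.

1) We answer the first part of Q1 in the negative. Every randomized algorithm needs $\Omega(\eps^{-21/4})$ queries. This exceeds even the $\cO(\eps^{-4})$ that plain descent-ascent needs under a Lipschitz gradient. The new ingredient is a version of \eqref{eq:lift} in which the initial Hessian and all third derivatives stay bounded while $\gamma$ grows like $\eps^{-3/4}$.

2) We give a matching upper bound under the weaker PL condition. The algorithm uses the momentum recursion of \cite{tran,cai} and needs only Hessian-vector products. We know of no earlier upper bound for this class.

3) We obtain one rule for all three oracles. The minimax problem at accuracy $\eps$ costs as much as minimization at accuracy
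\begin{equation}\label{eq:star}
\eps_\star=\eps\Big(\frac{\nu\eps}{L_h\Delta}\Big)^{3/4},
\end{equation}
where $L_h$ is the Lipschitz constant of the Hessian and $\Delta$ is the initial gap. For small $\eps$, the bounds agree in every parameter. The remaining gap is an absolute constant for exact Hessians and one logarithm for the stochastic oracles.

\emph{Notation and preliminary assumptions:}
We write $z=\mathrm{cat}\{x,y\}$ and place the initial point at $z=0$. Norms are Euclidean or operator norms. The letters $c,C,c_0,C_0,\dots$ denote positive absolute constants. The symbols $\cO$, $o$, $\asymp$ and the phrase ``small $\eps$'' refer to $\eps\to0$ with the problem parameters fixed, uniformly over instances and dimensions.

\begin{Assumption}[\textbf{Oracles}]\label{as:oracle}
Each query names a point $z$ and uses a fresh independent sample $\bxi$. We consider three settings, with $\sigma,\sigma_h>0$.
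\begin{itemize}
\item[] \emph{(SG)} The query returns an unbiased gradient $\nabla Q(z;\bxi)$ with $\E\|\nabla Q(z;\bxi)-\nabla J(z)\|^2\le\sigma^2$.
\item[] \emph{(SH)} It also returns an unbiased Hessian $\nabla^2Q(z;\bxi)$ with $\E\|\nabla^2Q(z;\bxi)-\nabla^2J(z)\|^2\le\sigma_h^2$.
\item[] \emph{(EX)} It returns $\nabla J(z)$ and $\nabla^2J(z)$ exactly.
\end{itemize}
\end{Assumption}
Setting (SH) is that of \cite{cai}.

\section{Instance and Algorithm Development}
We first explain informally where \eqref{eq:star} comes from. While $\|\nabla P\|>\eps$, a descent path in $x$ has length at most $S\approx\Delta/\eps$. Within that distance, $J(x,0)$ falls by at most about $L_hS^3$. Quadratic growth in $y$ then places a maximizer within distance $R\approx(L_hS^3/\nu)^{1/2}$ of the origin. The Hessian there has norm at most about $L_hR$. So the condition number that an algorithm has to face is at most about
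\begin{equation}\label{eq:keff}
L_hR/\nu=(L_hS/\nu)^{3/2}.
\end{equation}
Dividing $\eps$ by the square root of \eqref{eq:keff} gives $\eps_\star$. We now build an instance that attains \eqref{eq:keff} and an algorithm that never exceeds it.

\subsection{A lift with bounded third derivatives}\label{sec:inst}
Split the variables as $x=\mathrm{cat}\{u,t,\bx\}$ and $y=\mathrm{cat}\{w,\by\}$, with $u,t,w\in\R$ and $\bx,\by\in\R^d$. Put $\bnu=2\nu$, $\rho=c_0L_h$, and
\begin{equation}\label{eq:par}
S=\frac{\Delta}{12\eps},\qquad K=\frac{\rho S}{\bnu},\qquad R=SK^{1/2},\qquad \gamma=K^{3/4},\qquad U=\frac uS .
\end{equation}
These satisfy $\bnu\gamma^2=\rho R$ and $\bnu R^2=\rho S^3$.

We would like to switch the lift on gradually, through $-\frac{\bnu}2\|\by-\gamma U\bx\|^2$. This square contains the quartic term $u^2\|\bx\|^2$, whose third derivatives are unbounded. We let the maximizing player supply that term instead. It holds $w$ near $RU^2$, and the cubic monomial $w\|\bx\|^2$ then has the same effect. Define
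\begin{equation}\label{eq:J0}
J_0=-\frac{\bnu}{2}\|\by-\gamma U\bx\|^2-\frac{\bnu}{2}(w-RU^2)^2+(w-RU^2)\Big(\bnu t-\frac\rho2\|\bx\|^2\Big).
\end{equation}
Since $\bnu\gamma^2=\rho R$, the two multiples of $u^2\|\bx\|^2$ cancel:
\begin{equation}\label{eq:expand}
J_0=-\frac{\bnu}{2}\big(\|\by\|^2+w^2\big)+\bnu wt+\rho K^{-1/4}u\langle\bx,\by\rangle+\rho K^{-1/2}u^2(w-t)-\frac\rho2w\|\bx\|^2-\frac{\rho S^3}{2}U^4 .
\end{equation}
For $K\ge1$, all cubic coefficients are at most $\rho$. The one remaining quartic term involves $u$ alone and is easy to correct. The role of $t$ is seen from $\max_yJ_0=(\bnu t-\rho\|\bx\|^2/2)^2/(2\bnu)$. Without $t$, this would be a quartic barrier that confines $\bx$.

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The hard loss is
\begin{equation}\label{eq:Q}
Q(z;\xi)=J_0(z)+\frac{\rho S^3}{2}(|U|-2)_+^4-2\eps u+\frac\chi2\|\bx\|^2+\theta(U)\,h(\by;\xi),\qquad \chi=\frac{2\rho\eps}{\bnu}.
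\end{equation}
The second term corrects the quartic in \eqref{eq:expand} and keeps $U$ from growing. The third term pushes $U$ past $2$. The fourth term and the gate $\theta$ exclude unwanted stationary points. Finally, $h$ is a hard minimization instance for accuracy $2\eps/\gamma$, specified in Appendix~\ref{app:sc}.

\subsection{Anchored momentum with dual resets}\label{sec:alg}
For the algorithm we reuse the letters $S,R$ with different absolute factors:
\begin{equation}\label{eq:algpar}
S=\frac{25\Delta}{\eps},\quad R=\sqrt{\frac{L_hS^3}{\nu}},\quad \ell=9L_hR,\quad r=\frac{\eps}{12\ell},\quad \delta=\frac{r\sqrt{\nu\ell}}{3},\quad \delta'=\frac{\eps\nu}{8\ell}.
\end{equation}
Here $\delta$ is an absolute multiple of $\eps_\star$, while $\ell\asymp\eps^{-3/2}$ and $\delta'\asymp\eps^{5/2}$.

Algorithm~\ref{alg} takes normalized steps, as HCMM-2 does. It applies them to $J(x,y)+\ell\|x-a\|^2$ with a slowly moving anchor $a$, a device taken from smoothed descent-ascent \cite{smoothed,yang}. Under the PL condition, $y$ may drift along the set of maximizers into regions of larger curvature. We therefore reset $y$ whenever its norm reaches $3R$.

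\begin{algorithm}[t]
\caption{Anchored momentum with dual resets}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x=a=0$ and $y=0$. Start the estimate $m=\mathrm{cat}\{m_x,m_y\}$ of $\nabla J(z)$ at tolerance $\delta$.
\STATE Call \textsc{Reset}, then \textsc{Settle}$(\delta)$.
\WHILE{$\|x-a\|>r$}
\STATE $a\leftarrow a+r(x-a)/\|x-a\|$.
\STATE If $\|y\|\ge3R$, call \textsc{Reset}.
\STATE Call \textsc{Settle}$(\delta)$.
\ENDWHILE
\STATE Restart $m$ at tolerance $\delta'$, call \textsc{Settle}$(\delta')$, and output $x$.
\end{algorithmic}
\smallskip
\underline{\textsc{Settle}$(\tau)$}: Let $\mu=\tau/(48\ell)$ and repeat the following, with $\hat\psi=m_x+2\ell(x-a)$.

\quad If $\|\hat\psi\|>\tau/16$, set $x\leftarrow x-\mu\hat\psi/\|\hat\psi\|$. Else if $\|m_y\|>\tau$, set $y\leftarrow y+\mu m_y/\|m_y\|$. Else return.

\smallskip
\underline{\textsc{Reset}}: Let $\mu=\delta/(48\ell)$. Move $y$ straight to $0$ in steps of length $\mu$, the last possibly shorter.

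\quad Then, while $\|m_y\|>\delta$, set $y\leftarrow y+\mu m_y/\|m_y\|$.
\end{algorithm}

The estimate $m$ is updated after every step. At tolerance $\tau$, its target error is $\zeta=\tau/400$. In setting (EX) we take $m=\nabla J(z')+\nabla^2J(z')(z-z')$, where $z'$ is the last query point. A new query is made at $z$ whenever $\|z-z'\|>\sqrt{2\zeta/L_h}$.

In the stochastic settings, let $\beta=\zeta^2/(2880\sigma^2)$ and start from an average of $\lceil1/\beta\rceil$ stochastic gradients. Cut each step into $\lceil\mu/\eta\rceil$ equal pieces $z_{i-1}\to z_i$, and update
\begin{align}
\text{(SH)}\quad m_i&=(1-\beta)\big[m_{i-1}+\nabla^2Q(z_i;\bxi_i)(z_i-z_{i-1})\big]+\beta\nabla Q(z_i;\bxi_i), & \eta&=\beta\sigma/\sigma_h,\label{eq:mSH}\\
\text{(SG)}\quad m_i&=(1-\beta)m_{i-1}+\beta\nabla Q\big(z_i+\tfrac{1-\beta}{\beta}(z_i-z_{i-1});\bxi_i\big), & \eta&=\beta\sqrt{\zeta/(3L_h)}.\label{eq:mSG}
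\end{align}
Recursion \eqref{eq:mSH} is from \cite{tran,cai}, and \eqref{eq:mSG} is from \cite{cutkosky}. We run $n_c$ copies with separate samples along the same path. Following the median device of \cite{nemirovski}, $m$ is the first copy that lies within $2\zeta/3$ of more than half of the copies. If there is none, we set $m=0$.

\section{Complexity Analysis}
\subsection{Assumptions}
\begin{Assumption}[\textbf{Inner problem}]\label{as:inner}
For some $\nu>0$, one of the following holds.
\begin{itemize}
\item[] \emph{(SC)} $J(x,\cdot)$ is $\nu$-strongly concave for every $x$.
\item[] \emph{(PL)} $\|\nabla_yJ(x,y)\|^2\ge2\nu\big(P(x)-J(x,y)\big)$ for all $x,y$.
\end{itemize}
\end{Assumption}
Condition (SC) implies (PL).

\begin{Assumption}[\textbf{Initial gap}]\label{as:gap}
$P(0)-\inf_xP(x)\le\Delta$.
\end{Assumption}
\begin{Assumption}[\textbf{Lipschitz Hessian}]\label{as:hess}
$\|\nabla^2J(z)-\nabla^2J(z')\|\le L_h\|z-z'\|$ for all $z,z'$.
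\end{Assumption}
\begin{Assumption}[\textbf{Bounds at the initial point}]\label{as:init}
$\|\nabla J(0)\|\le G$ and $\|\nabla^2J(0)\|\le L_f$.
\end{Assumption}
All parameters are positive. Every twice differentiable risk satisfies Assumption~\ref{as:init} for some $G$ and $L_f$. Some normalization of this kind is needed, since otherwise $\gamma$ in \eqref{eq:lift} is unrestricted and the worst-case complexity is infinite.

\subsection{Convergence Metrics}
As in \cite{cai}, an algorithm must output $\hat x$ with $\E\|\nabla P(\hat x)\|\le\eps$. It may know $\eps$, the dimensions, and all parameters. Its queries and output are arbitrary measurable functions of past responses and a random seed. We state the results through the complexity of minimization at accuracy $\delta$:
\begin{equation}
\cN(\delta)=
\begin{cases}
\Delta\sigma\sigma_h\,\delta^{-3} & \text{in setting (SH)},\\
\Delta\sigma^2\sqrt{L_h}\,\delta^{-7/2} & \text{in setting (SG)},\\
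\Delta\sqrt{L_h}\,\delta^{-3/2} & \text{in setting (EX)}.
\end{cases}
\end{equation}

\subsection{Main Results}
The first theorem is proved in Appendix~\ref{app:lower}.
\begin{Theorem}[\textbf{Lower bound}]\label{thm:lower}
Fix one of the three settings and parameters with $L_f\ge4\nu$. For every small $\eps$ there are dimensions $M_1,M_2$ with the following property. For every randomized algorithm making at most $c\,\cN(\eps_\star)$ queries, some instance satisfying Assumptions~\ref{as:oracle}, \ref{as:inner}(SC) and \ref{as:gap}--\ref{as:init} has
\[
\E\|\nabla P(\hat x)\|>\eps .
\]
This holds even if each query also returns the loss value, and even if $y=0$ maximizes $J(0,\cdot)$.
\end{Theorem}
As usual in oracle complexity, the hard instance depends on $\eps$. The second theorem is proved in Appendix~\ref{app:upper}.

\begin{Theorem}[\textbf{Upper bound}]\label{thm:upper}
Let Assumptions~\ref{as:oracle}, \ref{as:inner}(PL) and \ref{as:gap}--\ref{as:init} hold, and let $\eps$ be small. Run Algorithm~\ref{alg} with $n_c=\lceil C\log(1/\eps)\rceil$ and the safeguards of Appendix~\ref{app:upper}. Its output satisfies $\E\|\nabla P(\hat x)\|\le\eps$. It makes at most $C'\cN(\eps_\star)\log(1/\eps)$ queries in settings (SH) and (SG), and at most $C'\cN(\eps_\star)$ in setting (EX).
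\end{Theorem}
Substituting \eqref{eq:star} into the two theorems answers Q1.

\begin{Corollary}
In setting (SH), with $L_f\ge4\nu$ and small $\eps$, the optimal number of queries under either (SC) or (PL) is
\begin{equation}
\Delta\sigma\sigma_h\Big(\frac{L_h\Delta}{\nu}\Big)^{9/4}\eps^{-21/4},
\end{equation}
up to absolute constants and a factor $\log(1/\eps)$.
\end{Corollary}
Thus the rate $N^{-1/3}$ after $N$ queries, proved in \cite{cai}, becomes $N^{-4/21}$ without the global Lipschitz gradient. No choice of clipping, normalization, batch size or step size can restore it. The initial bounds $G$ and $L_f$ affect only how small $\eps$ must be.

\begin{Remark}\label{rem:min}
The loss is caused by the maximizing player. Suppose that $y$ is absent, and put $\ell_1=L_f+4L_h\Delta/\eps$. Take normalized descent steps of length $\mu=\eps/(48\ell_1)$ until $\|m\|\le\eps/2$, with $m$ accurate to $\eps/400$. Within distance $4\Delta/\eps$ of the origin, each step lowers $J$ by at least $\mu\eps/3$. Hence the path has length at most $3\Delta/\eps$ and consists of $\cO(\eps^{-3})$ steps. Lemma~\ref{lem:track} then gives the exponents $3$, $7/2$ and $3/2$ under Assumptions~\ref{as:gap}--\ref{as:init}.
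\end{Remark}

\subsection{Proof Outline}
For Theorem~\ref{thm:lower}, we use \eqref{eq:expand} to check the assumptions and \eqref{eq:J0} to locate the stationary points of $P$. Every $\eps$-stationary point has $2<U<3$, where the lift is fully active. Such a point reveals the last direction of a chain hidden in $h$, and finding that direction takes $c\,\cN(\eps_\star)$ queries.

For Theorem~\ref{thm:upper}, we separate geometry from estimation. If the gradient estimates are accurate, the iterates stay within distance $\cO(R)$ of the origin and trace a path of length $\cO(\Delta/\delta)$. The number of queries is essentially this length times the cost of tracking the gradient over a unit distance.

\section{Conclusion}
The Lipschitz risk gradient in \cite{cai} cannot be removed at the same rate. Without it, each of the three classical exponents for a Lipschitz Hessian is multiplied by $7/4$, under both strong concavity and the PL condition. We have not settled whether the logarithm in the stochastic upper bounds is necessary. The exponents under a Lipschitz derivative of order three or more also remain open.

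\appendices
\section{Basic Lemmas for the Nonconvex Strongly-Concave Instance}\label{app:sc}
We begin with the function $h$. The chain and the soft projection are due to \cite{carmon}, and the randomized last link follows \cite{arjevani1}. We prove the properties that we need. Let
\[
\Psi(s)=\begin{cases}0,&s\le1/2,\\ \exp\big(1-(2s-1)^{-2}\big),&s>1/2,\end{cases}
\qquad
\Phi(s)=\int_{-\infty}^s\exp\Big(\frac{1-v^2}{2}\Big)dv .
\]
Both functions are nonnegative, nondecreasing and bounded, and each of their derivatives is bounded. Also $\Psi(s)\ge1$ for $s\ge1$, and $\Phi'(s)\ge1$ for $|s|\le1$. For $q\in\R^T$, with $q_0=1$, put
\[
\phi_i(q)=\Psi(-q_{i-1})\Phi(-q_i)-\Psi(q_{i-1})\Phi(q_i),\qquad
\Theta_i(q)=1-\theta\Big(2\sum_{k\ge i}\theta(4|q_k|)^2\Big).
\]
For $\bxi\sim\mathrm{Bernoulli}(p)$, define
\[
F=\sum_{i=1}^T\phi_i,\qquad Z=\sum_{i=1}^T\phi_i\Theta_i,\qquad F(q;\xi)=F(q)+\Big(\frac\xi p-1\Big)Z(q).
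\]

\begin{Lemma}\label{lem:chain}
There is an absolute constant $C_0\ge1$ such that the following hold with $\Gamma=C_0\sqrt T$.
\begin{enumerate}
\item[(a)] $|F|\le C_0T$ and $\|\nabla F\|\le\Gamma$. The norms of $\nabla^2F$, $\nabla^3F$, $Z$, $\nabla Z$ and $\nabla^2Z$ are at most $C$.
\item[(b)] If $j$ is the first index with $|q_j|<1$, then $\partial_jF(q)\le-1$.
\item[(c)] Let $\xi\in\{0,1\}$. On the open set where $|q_j|<1/4$ for all $j>k$, the value $F(q;\xi)$ is unchanged when the coordinates $j>k+\xi$ are set to zero.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Each $\phi_i$ depends on at most two adjacent coordinates and has bounded derivatives. This gives the bounds on $F$ and $\nabla F$. For $k=2,3$ and unit vectors $s^1,\dots,s^k$, with $s^l_0=0$, it gives
\[
|\nabla^kF[s^1,\dots,s^k]|\le C\sum_i\prod_{l\le k}\big(|s^l_{i-1}|+|s^l_i|\big)\le C' .
\]
The sum $\Sigma=\sum_{k\ge i}\theta(4|q_k|)^2$ satisfies $\|\nabla\Sigma\|^2\le C\Sigma$ and has a bounded diagonal Hessian. The derivatives of $\Theta_i$ vanish where $\Sigma\ge1$. Hence $\phi_i\Theta_i$ and its first two derivatives are bounded by $C$.

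If $\phi_i\Theta_i\ne0$, then $|q_{i-1}|>1/2$ and $|q_k|<1/2$ for all $k\ge i$. So the open sets $\{\phi_i\Theta_i\ne0\}$ are disjoint. On a dense open set, $Z$ therefore agrees locally with one summand or with zero. The bounds on $Z$ follow by continuity.

(b) Since $|q_{j-1}|\ge1$, we have $\partial_j\phi_j=-\Psi(|q_{j-1}|)\Phi'(q_j)\le-1$. For $j<T$, we also have $\partial_j\phi_{j+1}\le0$.

(c) Setting coordinates of modulus below $1/4$ to zero changes no $\Theta_i$. For $i>k+1$, $\phi_i$ vanishes before and after the change, which settles $\xi=1$. For $\xi=0$, use $F(q;0)=\sum_i\phi_i(1-\Theta_i)$ and $\Theta_i=1$ for $i>k$.
\end{proof}

Let $V\in\R^{d\times T}$ have orthonormal columns $v_1,\dots,v_T$. Given $\alpha_0\in(0,1/8]$, set $B=1000\Gamma/\alpha_0$ and
\[
\omega(Y)=\sqrt{1+\|Y\|^2/B^2},\qquad \pi(Y)=Y/\omega(Y),\qquad g(Y;\xi)=F\big(V^\top\pi(Y);\xi\big)-C_0T .
\]
Write $g(Y)=\E\,g(Y;\bxi)$. We have $\|\pi\|\le B$ and $D\pi=(I-\pi\pi^\top/B^2)/\omega$, so $\|D\pi\|\le1$. By scaling, $\|D^k\pi\|\le CB^{1-k}$ for $k=2,3$. Since $B\ge\Gamma\ge1$, the chain rule gives
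\begin{equation}\label{eq:g}
-2C_0T\le g\le0,\qquad\|\nabla g\|\le\Gamma,\qquad\|\nabla^2g\|\le C,\qquad\|\nabla^3g\|\le C .
\end{equation}
Likewise, $Z(V^\top\pi(Y))$ and its first two derivatives are bounded by $C$.

\begin{Lemma}\label{lem:large}
Let $\alpha\in[\alpha_0,1/8]$ and $e\in[0,1]$. If $Y=X+e\nabla g(Y)$ and $\|\nabla g(Y)+\alpha X\|\le1/4$, then $|\langle v_T,\pi(X)\rangle|\ge1/4$.
\end{Lemma}
\begin{proof}
Put $s=\nabla g(Y)+\alpha X$. Then
\begin{equation}\label{eq:YX}
Y=(1-e\alpha)X+es,\qquad\|s\|\le1/4 .
\end{equation}
We have $\|X\|\le(\Gamma+1/4)/\alpha_0\le B/500$, and so $\|Y\|\le B/100$. Hence $\omega(X)$ and $\omega(Y)$ lie in $[1,1.01]$.

Suppose that $|\langle v_T,\pi(X)\rangle|<1/4$, and let $q=V^\top\pi(Y)$. By \eqref{eq:YX}, $|q_T|\le1.01/4+1/4<1$. Let $j$ be the first index with $|q_j|<1$. Lemma~\ref{lem:chain}(b) gives
\[
\langle v_j,\nabla g(Y)\rangle=\frac{\partial_jF(q)-q_j\langle\pi(Y),V\nabla F(q)\rangle/B^2}{\omega(Y)}\le\frac{-1+\Gamma/B}{\omega(Y)}\le-0.9 .
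\]
By \eqref{eq:YX} again, $|\langle v_j,X\rangle|\le\frac87(1.01+0.25)<2$. Thus $\langle v_j,s\rangle\le-0.9+1/4$, which contradicts $\|s\|\le1/4$.
\end{proof}

\begin{Lemma}\label{lem:hide}
A randomized algorithm chooses $Y_1,\dots,Y_{N+1}$ adaptively. For $n\le N$, it receives the value, gradient and Hessian of $g(\cdot;\bxi_n)$ at $Y_n$. Let $N\le T/(10p)$ and $d\ge T+160(N+1)TB^2$, and let $V$ be uniformly random. Then $|\langle v_T,\pi(Y_{N+1})\rangle|<1/4$ with probability at least $4/5$.
\end{Lemma}
\begin{proof}
Let $k_n=\bxi_1+\dots+\bxi_n$. Consider a virtual run in which query $n$ is answered with the columns $v_j$, $j>k_n$, replaced by zero. Condition on the seed and on all the samples. In the virtual run, $Y_n$ depends only on the columns with index at most $k_{n-1}$. Given these, each later column $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. Hence $\E\langle v_j,\pi(Y_n)\rangle^2\le B^2/(d-T)$.

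By Markov's inequality and a union bound, with probability at least $9/10$,
\[
|\langle v_j,\pi(Y_n)\rangle|<1/4\qquad\text{for all }n\le N+1\text{ and }k_{n-1}<j\le T .
\]
On this event, Lemma~\ref{lem:chain}(c) and induction on $n$ show that the real and virtual runs coincide. Finally, $\mathbb P(k_N\ge T)\le Np/T\le1/10$.
\end{proof}

We now complete the definition of \eqref{eq:Q}. With the parameters \eqref{eq:par}, let
\begin{equation}\label{eq:h}
\delta=\frac{2\eps}{\gamma},\qquad h(\by;\xi)=\delta\lambda\,g(\by/\lambda;\xi),\qquad T=\Big\lfloor\frac{\Delta}{4C_0\delta\lambda}\Big\rfloor,\qquad\alpha_0=\frac{\rho\lambda}{18\bnu\gamma},
\end{equation}
where
\begin{equation}\label{eq:lp}
(\lambda,p)=
\begin{cases}
(\sigma/\sigma_h,\ C_2\delta^2/\sigma^2)&\text{in setting (SH)},\\
(C_1\sqrt{\delta/L_h},\ C_2\delta^2/\sigma^2)&\text{in setting (SG)},\\
(C_1\sqrt{\delta/L_h},\ 1)&\text{in setting (EX)}.
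\end{cases}
\end{equation}
Write $h(\by)=\E\,h(\by;\bxi)$, so that $-\Delta/2\le h\le0$. The number $\delta$ is an absolute multiple of $\eps_\star$. As $\eps\to0$, in all three settings,
\begin{equation}\label{eq:limits}
K,T\to\infty,\qquad T=\cO(\eps^{-21/8}),\qquad\lambda=\cO(1),\qquad\delta/\lambda\to0,\qquad\delta\Gamma\to0,\qquad\alpha_0\to0 .
\end{equation}

\begin{Lemma}\label{lem:member}
For suitable $c_0,C_1,C_2$, small $\eps$ and every $V$, the loss \eqref{eq:Q} satisfies Assumptions~\ref{as:oracle}, \ref{as:inner}(SC) and \ref{as:gap}--\ref{as:init}, provided that $L_f\ge4\nu$. Moreover, $y=0$ maximizes $J(0,\cdot)$.
\end{Lemma}
\begin{proof}
\emph{Strong concavity.} By \eqref{eq:expand} and \eqref{eq:g}, $\nabla^2_{yy}J\preceq(-\bnu+C\delta/\lambda)I\preceq-\nu I$.

\emph{Lipschitz Hessian.} The function $J$ is three times continuously differentiable. Since $K\ge1$, the three cubic terms in \eqref{eq:expand} have third derivatives of norm at most $C\rho$. The third derivative in $u$ of $\frac{\rho S^3}2[(|U|-2)_+^4-U^4]$ has modulus $12\rho\min\{|U|,2\}\le24\rho$. For small $c_0$, these contributions total at most $L_h/2$. By \eqref{eq:g}, the third derivative of $\theta(u/S)h(\by)$ has norm at most
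\[
C\Big(\frac{\delta}{\lambda^2}+\frac{\delta}{\lambda S}+\frac{\delta\Gamma}{S^2}+\frac{\Delta}{S^3}\Big).
\]
The last three terms tend to zero. The first tends to zero in (SH) and equals $L_h/C_1^2$ otherwise. For large $C_1$, the whole expression is at most $L_h/2$.

\emph{Initial point.} The gate vanishes near $u=0$, so $\|\nabla J(0)\|=2\eps\le G$. The Hessian at $0$ is block diagonal. Its blocks are $0$ for $u$, $\chi I$ for $\bx$, $-\bnu I$ for $\by$, and $\bnu\left[\begin{smallmatrix}0&1\\1&-1\end{smallmatrix}\right]$ for $(t,w)$. Its norm is at most $2\bnu\le L_f$. Also $J(0,y)=-\frac{\bnu}2\|y\|^2$, so $y=0$ is the maximizer and $P(0)=0$.

\emph{Gap.} The choice $w=RU^2$, $\by=\gamma U\bx$ makes $J_0=0$. Hence
\[
P(x)\ge\frac{\rho S^3}2(|U|-2)_+^4-2\eps SU-\frac\Delta2 .
\]
For $U\le3$ this is at least $-6\eps S-\Delta/2=-\Delta$. For $U\ge3$ we have $(U-2)^4\ge U/3$, so the first term exceeds $2\eps SU$ for small $\eps$.

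\emph{Noise.} We have
\[
Q-J=(\xi/p-1)\cdot\theta(U)\,\delta\lambda\,Z\big(V^\top\pi(\by/\lambda)\big).
\]
The first factor has mean zero and second moment at most $1/p$. It vanishes in (EX). Since $\lambda\le S$, the remaining factor has gradient norm at most $C\delta$ and Hessian norm at most $C\delta/\lambda$. For large $C_2$, the two variances are therefore at most $\sigma^2$ and $\sigma^2/\lambda^2$. In (SH) the latter equals $\sigma_h^2$.
\end{proof}

\begin{Lemma}\label{lem:stat}
For small $\eps$, every $x=\mathrm{cat}\{u,t,\bx\}$ with $\|\nabla P(x)\|\le\eps$ satisfies $2<U<3$ and $|\langle v_T,\pi(\gamma U\bx/\lambda)\rangle|\ge1/4$.
\end{Lemma}
\begin{proof}
Let $(w,\by)$ be the maximizer at $x$. Put $b=w-RU^2$ and $\bar r=\bnu(\by-\gamma U\bx)$. By \eqref{eq:J0}, optimality in $w$ and $\by$ means
\begin{equation}\label{eq:opt}
\bnu b=\bnu t-\frac\rho2\|\bx\|^2,\qquad\bar r=\theta(U)\nabla h(\by).
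\end{equation}
At the maximizer, $\nabla P=\nabla_xJ$ (Lemma~\ref{lem:pl}). By the first equation in \eqref{eq:opt}, the terms that come from differentiating $RU^2$ cancel. We obtain
\begin{align}
\partial_tP&=\bnu b,\label{eq:Pt}\\
\nabla_{\bx}P&=\gamma U\bar r+\chi'\bx,\qquad\text{where }\chi'=\chi-\rho b,\label{eq:Px}\\
S\,\partial_uP&=\gamma\langle\bar r,\bx\rangle+2\rho S^3\,\mathrm{sign}(U)(|U|-2)_+^3-2\eps S+\theta'(U)h(\by).\label{eq:Pu}
\end{align}
Equation \eqref{eq:Pt} gives $\rho|b|\le\chi/2$, so $\chi'\in[\chi/2,3\chi/2]$. The left side of \eqref{eq:Pu} has modulus at most $\eps S$. This excludes three ranges of $U$.

\emph{Case 1: $U\le1$.} Here $\bar r=0$ and $\theta'(U)=0$. The right side of \eqref{eq:Pu} is at most $-2\eps S$.

\emph{Case 2: $1\le U\le2$.} The inner product of \eqref{eq:Px} with $\bx$ gives
\[
U\gamma\langle\bar r,\bx\rangle\le\eps\|\bx\|-\frac\chi2\|\bx\|^2\le\frac{\eps^2}{2\chi}=\frac{\eps S}{4K}<\eps S .
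\]
Since $\theta'h\le0$, the right side of \eqref{eq:Pu} is less than $-\eps S$.

\emph{Case 3: $U\ge3$.} We have $\gamma\|\bar r\|\le\gamma\delta\Gamma=2\eps\Gamma$. By \eqref{eq:Px}, $\|\bx\|\le\frac2\chi(\eps+2U\eps\Gamma)\le3U\Gamma\bnu/\rho$. Since $(U-2)^3\ge U/3$, the right side of \eqref{eq:Pu} is at least
\[
U\Big(\frac23\rho S^3-\frac{6\bnu\eps\Gamma^2}{\rho}\Big)-2\eps S .
\]
This exceeds $\eps S=\Delta/12$, because $S^3\asymp\eps^{-3}$ and $\eps\Gamma^2=\cO(\eps^{-13/8})$.

Hence $2<U<3$ and $\theta(U)=1$. Let $Y=\by/\lambda$ and $X=\gamma U\bx/\lambda$. By \eqref{eq:opt}, $\bar r=\delta\nabla g(Y)$ and $Y=X+e\nabla g(Y)$, with $e=\delta/(\bnu\lambda)\le1$. Dividing \eqref{eq:Px} by $\gamma U\delta=2U\eps$ gives
\[
\|\nabla g(Y)+\alpha X\|\le\frac14,\qquad\alpha=\frac{\chi'\lambda}{\gamma^2U^2\delta}=\frac{18\alpha_0}{U^2}\cdot\frac{\chi'}{\chi}\in[\alpha_0,7\alpha_0].
\]
For small $\eps$ we have $7\alpha_0\le1/8$, and Lemma~\ref{lem:large} applies.
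\end{proof}

\section{Basic Lemmas for Nonconvex-PL Risk Functions}
The first lemma is known under a Lipschitz gradient \cite{karimi,nouiehed}. We give a proof that does not use one.

\begin{Lemma}\label{lem:pl}
Let $J$ be twice continuously differentiable and satisfy (PL). For every $(x,y)$, some maximizer $y^o$ of $J(x,\cdot)$ satisfies $\|y-y^o\|\le\|\nabla_yJ(x,y)\|/\nu$. The function $P$ is differentiable, and $\nabla P(x)=\nabla_xJ(x,y^o)$ for every maximizer $y^o$.
\end{Lemma}
\begin{proof}
Let $H(y)=P(x)-J(x,y)$, and follow the flow $\dot y=\nabla_yJ(x,y)$. While $H>0$, the derivative of $\sqrt H$ along the flow is $-\|\dot y\|^2/(2\sqrt H)\le-\sqrt{\nu/2}\,\|\dot y\|$. So the trajectory has length at most $\sqrt{2H(y)/\nu}\le\|\nabla_yJ(x,y)\|/\nu$. It therefore exists for all time and converges to a stationary point, which is a maximizer by (PL).

For any maximizer $y^o$ at $x$, condition (PL) gives, as $x'\to x$,
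\[
0\le P(x')-J(x',y^o)\le\|\nabla_yJ(x',y^o)\|^2/(2\nu)=o(\|x'-x\|).
\]
This proves the second claim.
\end{proof}

From now on we use the parameters \eqref{eq:algpar} and the hypotheses of Theorem~\ref{thm:upper}. For small $\eps$ we have $S\le R$ and $\ell\ge\nu$, and
\begin{equation}\label{eq:ball}
\|\nabla^2J(z)\|\le L_f+8L_hR\le\ell\qquad\text{on }\mathcal B=\{z:\|z\|\le8R\}.
\end{equation}
With Lemma~\ref{lem:pl}, this gives, for $\tau\le\delta$,
\begin{equation}\label{eq:transfer}
\|z\|\le7R,\quad\|\nabla_yJ(z)\|\le2\tau\quad\Longrightarrow\quad\|\nabla P(x)-\nabla_xJ(z)\|\le2\ell\tau/\nu .
\end{equation}
Define
\[
f(z)=J(z)+\ell\|x-a\|^2,\qquad\psi(z)=\nabla_xf(z),\qquad\mathcal E(x,a)=P(x)+\ell\|x-a\|^2 .
\]
In Lemmas~\ref{lem:settle}--\ref{lem:path} we assume that every estimate used at tolerance $\tau$ has error at most $\tau/400$.

\begin{Lemma}\label{lem:settle}
Let \textsc{Settle}$(\tau)$ start at $z_0$, and put $A=P(x_0)-J(z_0)+\|\psi(z_0)\|^2/\ell$. Suppose that the ball of radius $48A/\tau+\mu$ around $z_0$ lies in $\mathcal B$. Then the call returns after a path of length at most $48A/\tau$, at a point where
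\[
\|\psi\|\le\tau,\qquad\|\nabla_yJ\|\le2\tau,\qquad\ell\|x-x_0\|^2\le4A,\qquad\mathcal E(x,a)\le\mathcal E(x_0,a)+3\tau^2/\nu .
\]
\end{Lemma}
\begin{proof}
Let $W=f-\|\psi\|^2/\ell$, so that $W(z_0)=\mathcal E(x_0,a)-A$. On the ball around $z_0$ we have $\ell I\preceq\nabla^2_{xx}f\preceq3\ell I$. If $z$ is in this ball, so is $(x_0,y)$, and
\begin{equation}\label{eq:W}
\mathcal E(x_0,a)\ge f(x_0,y)\ge f(z)+\langle\psi(z),x_0-x\rangle+\frac\ell2\|x-x_0\|^2\ge W(z)+\frac\ell4\|x-x_0\|^2 .
\end{equation}
We claim that each step inside the ball raises $W$ by at least $\mu\tau/48$.

\emph{An $x$-step.} Here $\|\hat\psi-\psi\|\le\|\hat\psi\|/25$. Hence $\|\psi\|\ge\frac{24}{25}\|\hat\psi\|\ge0.06\tau$ and $\|\hat\psi-\psi\|\le\|\psi\|/24$. Let $s=\mu/\|\hat\psi\|\le1/(3\ell)$. The new gradient is $\psi^+=\psi-s\bar H\hat\psi$, where the averaged Hessian $\bar H$ satisfies $\ell I\preceq\bar H\preceq3\ell I$. Thus $\|\psi^+\|\le(1-\frac78s\ell)\|\psi\|$, and
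\[
\frac{\|\psi\|^2-\|\psi^+\|^2}{\ell}\ge\frac78\Big(2-\frac7{24}\Big)s\|\psi\|^2\ge1.4\,\mu\|\psi\| .
\]
By convexity in $x$, $f$ falls by at most $\mu\|\psi\|$. So $W$ gains at least $0.4\mu\|\psi\|\ge\mu\tau/48$.

\emph{A $y$-step.} Here $\|\psi\|\le0.065\tau$ and $\|\psi^+\|\le\|\psi\|+\ell\mu$. Also $f$ rises by at least $\mu(\tau-\tau/400)-\ell\mu^2/2$. So $W$ gains at least $\mu(\tau-\tau/400-0.13\tau-1.5\ell\mu)\ge\mu\tau/2$.

By \eqref{eq:W}, the total gain is at most $A$. By induction, the path length never exceeds $48A/\tau$, and each further step stays in the ball. So the call returns. The gradient bounds follow from the stopping rule. The bound on $x-x_0$ follows from \eqref{eq:W} and $W(z)\ge W(z_0)$. Finally, (PL) gives $\mathcal E(x,a)\le W(z)+\tau^2/\ell+2\tau^2/\nu$, and \eqref{eq:W} yields the last claim.
\end{proof}

\begin{Lemma}\label{lem:reset}
Suppose that $\|x\|\le S$ and $P(x)\le P(0)+\Delta$. Then the ascent stage of \textsc{Reset} has length at most $R$ and ends with $\|\nabla_yJ\|\le2\delta$.
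\end{Lemma}
\begin{proof}
Let $H(y)=P(x)-J(x,y)$. By (PL), $P(0)-J(0,0)\le G^2/(2\nu)$. Taylor's formula at the origin then gives, for small $\eps$,
\[
H(0)\le\Delta+\frac{G^2}{2\nu}+GS+\frac{L_fS^2}2+\frac{L_hS^3}6\le\frac{L_hS^3}{4}=\frac{\nu R^2}4 .
\]
At an ascent step, $\|\nabla_yJ\|\ge0.99\delta$. Inside $\mathcal B$, the step lowers $H$ by at least
\[
\mu\big(\|\nabla_yJ\|-\delta/200\big)-\ell\mu^2/2\ge0.98\,\mu\|\nabla_yJ\|\ge\mu\sqrt{\nu H}.
\]
So it lowers $\sqrt H$ by at least $\mu\sqrt\nu/2$. By induction, the length is at most $2\sqrt{H(0)/\nu}\le R$, and all steps stay in $\mathcal B$. The stopping rule gives the gradient bound.
\end{proof}

\begin{Lemma}\label{lem:path}
For small $\eps$, lines 2--7 of Algorithm~\ref{alg} take at most $5000\Delta/(\delta\mu)$ steps, where $\mu=\delta/(48\ell)$. Line 8 takes at most $\eps/(\nu\mu')$ steps, where $\mu'=\delta'/(48\ell)$. The output satisfies $\|x\|\le S$ and $\|\nabla P(x)\|\le7\eps/8$.
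\end{Lemma}
\begin{proof}
We show by induction that each call of \textsc{Settle}$(\delta)$ starts with
\begin{equation}\label{eq:inv}
\|x\|\le S,\qquad\|y\|\le3R,\qquad48A/\delta+\mu\le R .
\end{equation}
Under \eqref{eq:inv}, Lemma~\ref{lem:settle} applies and the call stays in $\{\|z\|\le5R\}$.

\emph{The primal variable.} Assume that \eqref{eq:inv} has held so far. Each call raises $\mathcal E$ by at most $3\delta^2/\nu=\ell r^2/3$. Each anchor move lowers it by $\ell r(2\|x-a\|-r)\ge\ell r^2$. A reset does not change it. After the call that follows the $n$th anchor move,
\[
P(0)-\Delta+\ell\|x-a\|^2\le\mathcal E(x,a)\le P(0)+\tfrac13\ell r^2-\tfrac23n\ell r^2 .
\]
Since $\ell r^2\le\Delta$ for small $\eps$, we get
\begin{equation}\label{eq:n}
n\le\frac{2\Delta}{\ell r^2},\qquad\|x\|\le nr+\sqrt{\frac{2\Delta}\ell}\le\frac{24\Delta}\eps+\sqrt{\frac{2\Delta}\ell}\le S,\qquad P(x)\le P(0)+\Delta .
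\end{equation}
So Lemma~\ref{lem:reset} applies to the next reset, as it does to the initial one. The next call therefore starts with $\|x\|\le S$ and $\|y\|\le3R$. It remains to bound $A$.

\emph{A call not preceded by a reset.} We name such a call regular. The anchor move changes $\psi$ by $2\ell r$ in norm, and $\delta\le\ell r/3$. Thus
\[
A\le2\delta^2/\nu+(\delta+2\ell r)^2/\ell\le6\ell r^2 .
\]
Hence $48A/\delta\le288\ell r^2/\delta=\cO(\delta)$, and \eqref{eq:inv} holds.

\emph{A call preceded by a reset.} By \eqref{eq:transfer}, a reset in line 5 changes $\nabla_xJ$ by at most $4\ell\delta/\nu=\cO(\eps^{1/4})$. So $\|\psi\|=\cO(1)$ afterwards. After the initial reset, $\psi$ is within $2\ell\delta/\nu$ of $\nabla P(0)$. This vector is $\cO(1)$, because $J(0,\cdot)$ has a maximizer of norm at most $G/\nu$. In both cases $A\le2\delta^2/\nu+\cO(1/\ell)=\cO(1/\ell)$. Hence $48A/\delta=\cO(\eps^{-1/4})=o(R)$, which completes the induction.

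\emph{Total length.} By \eqref{eq:n}, the loop ends, and the regular calls have total length at most $576\Delta/\delta$. After a reset and the call that follows it, $\|y\|\le2R$. So regular calls travel at least $R$ between consecutive resets, and line 5 makes at most $576\Delta/(\delta R)$ resets. Each such reset, together with the next call, has length at most $4R+R+R$. Line 2 has length at most $2R=o(\Delta/\delta)$. The total length is thus at most $(4032+o(1))\Delta/\delta$. Every step has length $\mu$, except at most one per reset. This proves the first count.

\emph{The last call.} It starts with $\|z\|\le5R$, $\|x-a\|\le r$ and $A\le2\delta^2/\nu+\delta^2/\ell\le\ell r^2/3$. By Lemma~\ref{lem:settle}, its length is at most $16\ell r^2/\delta'\le\eps/\nu$, and it moves $x$ by at most $2r$. At the end, $\|x-a\|\le3r$, so $\|x\|\le24\Delta/\eps+3r\le S$. By \eqref{eq:transfer},
\[
\|\nabla P(x)\|\le\|\psi\|+2\ell\|x-a\|+\frac{2\ell\delta'}\nu\le\frac\eps8+\frac\eps2+\frac\eps4 .\qedhere
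\]
\end{proof}

\begin{Lemma}\label{lem:track}
Consider an adaptively chosen path of at most $n$ steps, each of length at most $\mu$. Let $\zeta$ be small.
\begin{enumerate}
\item[(a)] In setting (EX), $\|m-\nabla J(z)\|\le\zeta$ throughout. At most $1+n\mu\sqrt{L_h/(2\zeta)}$ queries are made.
\item[(b)] In settings (SH) and (SG), let $n'=n\lceil\mu/\eta\rceil$. With probability at least $1-(n'+1)2^{-n_c}$, $\|m-\nabla J(z)\|\le\zeta$ throughout. At most $n_c(\lceil1/\beta\rceil+n')$ queries are made.
\end{enumerate}
\end{Lemma}
\begin{proof}
Assumption~\ref{as:hess} gives
\begin{equation}\label{eq:taylor}
\|\nabla J(z)-\nabla J(z')-\nabla^2J(z')(z-z')\|\le\frac{L_h}2\|z-z'\|^2,
\end{equation}
which proves (a).

For (b), pad the path with zero steps so that it has exactly $n'$ pieces. The error $\widetilde m_i=m_i-\nabla J(z_i)$ of one copy obeys
\[
\widetilde m_0=s_0,\qquad\widetilde m_i=(1-\beta)\widetilde m_{i-1}+b_i+s_i .
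\]
Here $b_i$ is determined by the past of all copies, and $s_i$ has conditional mean zero. The conditional second moment of $s_i$ is at most $\varsigma_i$, where $\varsigma_0=\beta\sigma^2$ and $\varsigma_i=4\beta^2\sigma^2$ for $i\ge1$. In (SH) this uses $\sigma_h\eta=\beta\sigma$.

In (SH), \eqref{eq:taylor} gives $\|b_i\|\le L_h\eta^2/2$. In (SG),
\[
b_i=(1-\beta)\nabla J(z_{i-1})+\beta\nabla J\big(z_i+\tfrac{1-\beta}\beta(z_i-z_{i-1})\big)-\nabla J(z_i).
\]
When we expand at $z_i$, the constant and linear terms cancel, so $\|b_i\|\le L_h\eta^2/(2\beta)$. The accumulated bias is thus at most $L_h\eta^2/(2\beta)=\cO(\zeta^2)$ in (SH), and at most $L_h\eta^2/(2\beta^2)=\zeta/6$ in (SG). In both settings,
\[
\|\widetilde m_i\|\le\zeta/6+\|M_i\|,\qquad M_i=\sum_{j\le i}(1-\beta)^{i-j}s_j .
\]

The copies are not independent, because they share the path. To handle this, fix $i$ and define for each copy
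\[
X_k=\Big\|\sum_{j\le k}(1-\beta)^{i-j}s_j\Big\|^2+\sum_{k<j\le i}(1-\beta)^{2(i-j)}\varsigma_j,\qquad-1\le k\le i .
\]
This is a nonnegative supermartingale with $X_{-1}\le5\beta\sigma^2=(\zeta/6)^2/16$ and $X_i=\|M_i\|^2$. Given the past, the next samples of different copies are independent. So the product of these processes over any set $I$ of copies is also a supermartingale. By Markov's inequality, the probability that $\|M_i\|>\zeta/6$ for every copy in $I$ is at most $16^{-|I|}$.

A union bound over the sets with $|I|\ge n_c/2$ shows that, except with probability $2^{-n_c}$, more than half of the copies have error at most $\zeta/3$. Each of these passes the selection test. Any copy that passes is within $2\zeta/3$ of one of them, so its error is at most $\zeta$. A union bound over $i$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Take the loss \eqref{eq:Q} with the parameters \eqref{eq:par}, \eqref{eq:h} and \eqref{eq:lp}. Let $N=\lfloor T/(10p)\rfloor$, choose $d$ as in Lemma~\ref{lem:hide}, and draw $V$ uniformly. By Lemma~\ref{lem:member}, every $V$ gives an admissible instance.

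Only $h$ depends on $V$ or on the sample. So a query to $Q$ at $z$ can be answered from the value, gradient and Hessian of $g(\cdot;\bxi)$ at $\by/\lambda$. Consider an algorithm making at most $N$ queries, padded to exactly $N$. From its output $\hat x=\mathrm{cat}\{u,t,\bx\}$, form $Y_{N+1}=\gamma U\bx/\lambda$. By Lemma~\ref{lem:hide}, $|\langle v_T,\pi(Y_{N+1})\rangle|<1/4$ with probability at least $4/5$. On that event, Lemma~\ref{lem:stat} gives $\|\nabla P(\hat x)\|>\eps$. Hence some fixed $V$ has $\E\|\nabla P(\hat x)\|\ge4\eps/5$.

By \eqref{eq:h} and \eqref{eq:lp}, in each of the three settings,
\[
N\ge\frac{c\Delta}{\delta\lambda p}\ge c'\cN(\delta)\ge c''\cN(\eps_\star).
\]
Running the construction with $2\eps$ in place of $\eps$ changes only the constant and proves the theorem.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We add two safeguards to Algorithm~\ref{alg}. It stops and outputs $0$ if a step would exceed one of the counts in Lemma~\ref{lem:path}. It also outputs $0$ if its final point has $\|x\|>S$.

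\emph{Queries.} For $\tau\in\{\delta,\delta'\}$ we have $\ell\tau\to0$ and $\eta=\cO(\tau^2)$. Hence $\eta\le\tau/(48\ell)$ for small $\eps$. Let $D$ be the step count of a phase times its step length. By Lemma~\ref{lem:track}, a phase at tolerance $\tau$ makes at most
\[
Cn_c\Big(\frac{\sigma^2}{\tau^2}+\frac{D\sigma\sigma_h}{\tau^2}\Big),\qquad
Cn_c\Big(\frac{\sigma^2}{\tau^2}+\frac{D\sigma^2\sqrt{L_h}}{\tau^{5/2}}\Big),\qquad
1+CD\sqrt{\frac{L_h}\tau}
\]
queries in settings (SH), (SG) and (EX), respectively.

Lines 1--7 have $\tau=\delta$ and $D\le5000\Delta/\delta$. They cost at most $Cn_c\,\cN(\delta)$ in the stochastic settings and $C\cN(\delta)$ in (EX). Line 8 has $\tau=\delta'\asymp\eps^{5/2}$ and $D\le\eps/\nu$. Its three costs are
\[
\cO(n_c\eps^{-5}),\qquad\cO(n_c\eps^{-21/4}),\qquad\cO(\eps^{-1/4}).
\]
These exponents are smaller than $21/4$, $49/8$ and $21/8$, respectively. Since $\delta$ is an absolute multiple of $\eps_\star$, the stated query bounds follow.

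\emph{Accuracy.} For small $\eps$, each phase has $n'+1\le\eps^{-7}$. Take $n_c=\lceil13\log_2(1/\eps)\rceil$. By Lemma~\ref{lem:track}, all estimates are accurate except with probability $2\eps^6$. When they are, Lemma~\ref{lem:path} shows that no safeguard is triggered and that $\|\nabla P(\hat x)\|\le7\eps/8$.

In every case $\|\hat x\|\le S$. By Lemma~\ref{lem:pl}, $J(\hat x,\cdot)$ has a maximizer of norm at most $\|\nabla_yJ(\hat x,0)\|/\nu=\cO(S^2)$. By \eqref{eq:taylor} at the origin, $\|\nabla P(\hat x)\|=\cO(S^4)=\cO(\eps^{-4})$. Therefore
\[
\E\|\nabla P(\hat x)\|\le7\eps/8+\cO(\eps^2)\le\eps
\]
for small $\eps$.\qed

\end{document}
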